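\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs,cite}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Mod}{\mathcal{M}}
\DeclareMathOperator{\ph}{ph}
\allowdisplaybreaks

\title{\LARGE\bf Staggering the Fleet: Asymptotically Sharp Energy Buffers for Aggregating Batteries with Common Durations and Efficiencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear composite battery models guarantee that a fleet schedule can be split among elements that never charge and discharge at the same time. The price is a power reserve and an energy buffer at each end of the state-of-energy range. For fleets with uniform power-to-energy ratios and common efficiencies, this paper determines how small the buffer can be in the limit of small elements and small reserve. If the guarantee must cover all balanced initial states, the published buffer (when at most a third of capacity) is asymptotically optimal, even for controllers that know the whole schedule. From a staggered initial state, however, a causal controller needs only half of that buffer on every horizon. Its reserve, at 95\% efficiencies, is about 5.2 times the largest element rating instead of one such rating. Half is the limit when the full-power charging and discharging steps are incommensurable, and for lossy elements this remains true if only net power is tracked. When the steps are commensurable, the limit is a closed formula in their greatest common divisor. Explicit upper and lower bounds describe the transition from the full buffer to half of it as the reserve grows.
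\end{abstract}

\section{Introduction}

An aggregator that offers many batteries as one resource needs a model that is small enough to optimize over and whose schedules can all be delivered. Each restriction added to secure delivery removes capacity from the offer. It is therefore useful to know which restrictions are forced by the batteries and which come from the choice of controller.

Inner approximations of fleet flexibility are well developed for convex element models~\cite{muller,ozturk}. Lossy elements are not convex, because they cannot charge and discharge at once. This complementarity constraint can be dropped under conditions on the dispatch problem~\cite{li,liu}. It can also be approximated by convex hull inequalities~\cite{pozo}, or avoided by a robust restriction whose conservatism grows with the horizon~\cite{nazir}.

The closest work is the realizable composite battery (RCB) model. Elsaadany, Almassalkhi and Tindemans introduced it for identical elements~\cite{hom}, and Elsaadany and Almassalkhi extended it to elements of different sizes~\cite{het}. Its priority stack controller (PSC) charges the emptiest elements and discharges the fullest. The model withholds the power of the largest element, a loss that vanishes for large fleets. It also withholds a fraction $\eps$ of the energy capacity at each end of the state of energy (SOE) range, where $\eps$ is the sum of one full charging step and one full discharging step. This second loss does not shrink with fleet size. In the case study of~\cite{het} with 10-minute control, it is a third of the capacity.

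Several ideas used below have precedents. Spreading the phases of cycling devices is a known remedy for power oscillations of thermostatic loads~\cite{bendtsen}. Conflicting requirements on the allocation of energy within a fleet limit the virtual batteries that deferrable loads can emulate~\cite{madjidian}. Sparing the devices that would empty first underlies the optimal discharge policy of~\cite{evans}. Finally, $a+b-\gcd(a,b)$ is the classical minimum size of a single dataflow buffer that is filled in steps of $a$ and drained in steps of $b$~\cite{sdf}.

To our knowledge, no smaller buffer has been established for the RCB model, and the only available lower bound is a single-step inequality worth about $\eps/4$ (Section~\ref{sec:model}). This paper closes that gap for small reserves, under uniform power-to-energy ratios and common efficiencies. It makes four contributions:
\begin{enumerate}
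\item Under the hypotheses of~\cite{het} and $\eps\le1/3$, the buffer $\eps$ is optimal among all controllers as the elements become small (Theorem~\ref{thm:tight}).
\item From a staggered initial state, a new causal controller needs only $\eps/2$, with a reserve of a few element ratings (Theorem~\ref{thm:half}).
\item For every initial state allowed in~\cite{het}, we bound the best buffer from both sides by one explicit function (Theorem~\ref{thm:general}). The bounds agree asymptotically for incommensurable steps when the reserve is small but large compared with one element.
\item We find the limiting usable energy range over all initial states and controllers. For lossy elements, tracking only net power does not enlarge it (Theorem~\ref{thm:range}).
\end{enumerate}

Section~\ref{sec:model} sets up the models. Section~\ref{sec:lower} gives the obstruction, and Section~\ref{sec:upper} gives the controller and the matching bounds. Section~\ref{sec:num} revisits the case study of~\cite{het}, and Section~\ref{sec:concl} lists open questions. All proofs are in the Appendix.

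\section{Element and Composite Models}\label{sec:model}

\subsection{Normalized Elements}
Consider $N$ elements with capacities $E^i_{\max}$, controlled in steps $l=0,1,\ldots$ of length $\delta t$. We make two of the assumptions of~\cite{het}.
\begin{enumerate}
\item \textbf{Uniform ratios:} element $i$ has charging limit $\alpha_\mathrm{c}E^i_{\max}$ and discharging limit $\alpha_\mathrm{d}E^i_{\max}$.
\item \textbf{Common efficiencies:} every element has efficiencies $\eta_\mathrm{c},\eta_\mathrm{d}\in(0,1]$.
\end{enumerate}
The remaining assumption, $\alpha_\mathrm{c}=\alpha_\mathrm{d}$, is not needed. Define
\begin{gather*}
w_i=\frac{E^i_{\max}}{\sum_jE^j_{\max}},\quad w=\max_iw_i,\quad \av{x}=\sum_iw_ix_i,\\
a=\delta t\,\eta_\mathrm{c}\alpha_\mathrm{c},\quad b=\frac{\delta t\,\alpha_\mathrm{d}}{\eta_\mathrm{d}},\quad \eps=a+b,\quad \kappa=\frac{\eps}{\min\{a,b\}}.
\end{gather*}
Our $\eps$ is the $\tilde\eps$ of~\cite{het}, and as there we assume $\eps<1/2$. Scalar operations act on vectors componentwise, and $t^\pm=\max\{\pm t,0\}$.

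Let $x_i(l)$ be the SOE of element $i$ divided by its capacity, and let $\Delta(l)=x(l+1)-x(l)$. Under complementarity, the increment of an element determines both of its powers. The element constraints are therefore
\begin{equation}\label{eq:element}
0\le x_i(l)\le1,\qquad -b\le\Delta_i(l)\le a .
\end{equation}
The total charging and discharging powers, as fractions of the respective fleet ratings, are
\begin{equation}
C(\Delta)=\av{\Delta^+}/a,\qquad D(\Delta)=\av{\Delta^-}/b .
\end{equation}
An element with increment $t$ uses the fraction $\phi(t)=t^+/a+t^-/b$ of its rating, so $C+D=\av{\phi(\Delta)}$. The \emph{spread} of a state is $\max_ix_i-\min_ix_i$. A state with zero spread is \emph{balanced}.

\subsection{Composite Models}
A dispatch is a finite sequence of commands $(c[k],d[k])$, each held for $M$ control steps. The model $\Mod(r,\beta_-,\beta_+)$, with power reserve $r\in(0,1)$ and energy buffers $\beta_\pm\ge0$, consists of the dispatches of any length that satisfy
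\begin{subequations}\label{eq:model}
\begin{gather}
m[k+1]=m[k]+M\,(ac[k]-bd[k]),\\
c[k]\ge0,\quad d[k]\ge0,\quad c[k]+d[k]\le1-r,\\
\beta_-\le m[k]\le1-\beta_+ .\label{eq:buffers}
\end{gather}
\end{subequations}
Here $m[0]=m_0:=\av{x(0)}$, and \eqref{eq:buffers} applies to the final state too. We always assume that $m_0$ satisfies \eqref{eq:buffers}.

\begin{definition}[Realizable model]
A model is \emph{realizable from} $x(0)$ if, for each of its dispatches, some trajectory starting at $x(0)$ satisfies \eqref{eq:element} and
\begin{equation}\label{eq:match}
C(\Delta(l))=c[k],\quad D(\Delta(l))=d[k],\quad k=\lfloor l/M\rfloor .
\end{equation}
It is \emph{net realizable} if this holds with \eqref{eq:match} weakened to equality of net powers, $\alpha_\mathrm{c}C-\alpha_\mathrm{d}D=\alpha_\mathrm{c}c[k]-\alpha_\mathrm{d}d[k]$.
\end{definition}

The first notion is that of~\cite{hom,het}. In this notation, \cite[Thm.~1]{het} states that, for $\alpha_\mathrm{c}=\alpha_\mathrm{d}$, the model $\Mod(w,\eps,\eps)$ is realizable from every state with spread at most $\eps$. The trajectory may depend on the whole dispatch, so our lower bounds apply to controllers with perfect foresight.

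A command is \emph{saturated} if $c+d=1-r$. Every drift $ac-bd$ in $[-(1-r)b,(1-r)a]$ is produced by a saturated command. The \emph{reflection} $x\mapsto1-x$ exchanges $a$ with $b$, $c$ with $d$, and $\beta_-$ with $\beta_+$, so we usually argue for $\beta_-$ only.

\begin{remark}[The single-step bound]
One step cannot remove more energy than is stored, so $bd\le\av{x}$, as in~\cite{pozo}. Holding the fleet at a buffer with a saturated command gives
\begin{equation}\label{eq:floor}
\beta_\pm\ge(1-r)\,ab/\eps .
\end{equation}
For $a\approx b$ and small $r$, this is about $\eps/4$.
\end{remark}

\section{A Lower Bound for Balanced Fleets}\label{sec:lower}

Suppose that all elements start just below $2b$ and must run at full power for two steps. None can discharge twice, so the mean cannot end much below $a+b$. The general reason is that $a\equiv-b\pmod\eps$. At full power, the \emph{phase}
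\[
\ph(x_i):=x_i\bmod\eps\in[0,\eps)
\]
advances by $a$ whether the element charges or discharges. The controller can influence phases only through unused power, and the SOE of an element is never below its phase.

\begin{prop}[Phase locking]\label{prop:phase}
Suppose that a trajectory satisfying \eqref{eq:element} realizes saturated commands from time $T$ to time $T+j$, where $j\le J$. Let $\zeta=\eps\sqrt{Jr}>0$. Then, for every $g\ge\zeta$,
\begin{equation}\label{eq:phase}
\av{\ph(x(T)+ja+g)}\le\av{x(T+j)}+g+\zeta .
\end{equation}
\end{prop}
\begin{proof}Given in Appendix~\ref{app:phase}.\end{proof}

\begin{theorem}[Optimality of the published buffer]\label{thm:tight}
Let $\eps\le1/3$, $r\le1/2$ and $\beta_\pm\le\eps$. Let $J$ be the least multiple of $M$ with $J\ge4\kappa$. If $\Mod(r,\beta_-,\beta_+)$ is realizable from every balanced state with $m_0\in[\eps,1-\eps]$, then
\begin{equation}
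\beta_\pm\ge\eps\bigl(1-2\sqrt{Jr}\bigr).
\end{equation}
\end{theorem}
\begin{proof}Given in Appendix~\ref{app:tight}.\end{proof}

Take $r=w\to0$ with $M$ and $a/b$ fixed. Then no controller can support \cite[Thm.~1]{het} with either buffer reduced by a fixed fraction. The obstruction is that all elements share one phase, which suggests keeping their SOEs apart on purpose.

\section{Staggered Disaggregation}\label{sec:upper}

The PSC does not keep SOEs apart: under a long and very small charging command, it raises the lowest elements until the fleet is nearly balanced. The controller below preserves an even distribution of SOEs under every command of the model.

\subsection{Rotating Stack Controller (RSC)}
An \emph{arrangement} divides $[0,1]$ into finitely many intervals, called pieces, and assigns them to elements so that element $i$ owns total length $w_i$. Let $p_i$ be the centroid of the set owned by $i$, minus $1/2$. Then $\av{p}=0$ and $|p_i|\le1/2$. A \emph{stack} is an arrangement with one piece per element. Set
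\begin{equation}
\eps'=\frac{\eps}{1+2w},\qquad\gamma=w\eps',\qquad r_0=(2\kappa+1)w,
\end{equation}
so that $\eps'+2\gamma=\eps$.

\begin{definition}[Staggered vector]
A vector $y\in\mathbb R^N$ is \emph{staggered} if there are a stack $\hat p$ and a level $s$ such that, for all $i$,
\begin{equation}\label{eq:stag}
|y_i-\av{y}|\le\eps/2,\qquad|y_i-s-\eps'\hat p_i|\le\gamma .
\end{equation}
\end{definition}

For example, $m_0+\eps'\hat p$ is staggered for any stack. It has mean $m_0$ and spread less than $\eps$.

Fix a staggered $y$ together with such a pair $(\hat p,s)$. For $u,\mu\in[0,1]$, let $p^{u,\mu}$ be the arrangement obtained from the stack by exchanging the adjacent segments $[0,\mu u]$ and $[\mu u,\mu]$. Put $s_u=s+\eps'u-(b-\gamma)$. The available moves are
\begin{equation}\label{eq:moves}
Y(u,\tau)=\begin{cases}(1-\tau)y+\tau(s_u+\eps'\hat p),&0\le\tau\le1,\\ s_u+\eps'p^{u,\tau-1},&1\le\tau\le2.\end{cases}
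\end{equation}
The parameter $u$ sets the mix of charging and discharging, and $\tau$ sets the intensity. At $\tau=2$, the bottom fraction $u$ of the stack charges and moves to the top, while the rest discharges.

\begin{prop}[Properties of the moves]\label{prop:moves}
Let $2\kappa w\le1$. Then $Y$ is continuous on $[0,1]\times[0,2]$, and:
\begin{enumerate}
\item[(i)] $Y(u,\tau)$ is staggered, and $Y(u,\tau)-y\in[-b,a]^N$.
\item[(ii)] $Y(u,0)=y$ and $Y(0,\tau)\le y\le Y(1,\tau)$.
\item[(iii)] At $\tau=2$, all elements but at most one have $Y_i-y_i\ge a-2\gamma$ or $Y_i-y_i\le-b+2\gamma$. Hence $\av{\phi(Y(u,2)-y)}\ge1-r_0$.
\end{enumerate}
\end{prop}
\begin{proof}Given in Appendix~\ref{app:moves}.\end{proof}

To cover other initial states, we treat $y$ as an internal state of the controller and set $x_i=\Phi_i(y_i)$. The \emph{output map} $\Phi$ is \emph{admissible} if each $\Phi_i:\mathbb R\to\mathbb R$ is continuous and nondecreasing and, for all $t$,
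\begin{equation}\label{eq:adm}
\Phi_i(t+a)-\Phi_i(t)\le a,\quad\Phi_i(t)-\Phi_i(t-b)\le b .
\end{equation}
Algorithm~\ref{alg:rsc} is causal, since it uses only $y$ and the present command. Each step solves two equations in two unknowns.

\begin{algorithm}[t]
\caption{Rotating Stack Controller (RSC)}\label{alg:rsc}
\begin{algorithmic}[1]
\small
\State Input: admissible $\Phi$ and staggered $y$ with $\Phi(y)=x(0)$
\For{every control step, with command $(c,d)$}
\State Form the moves \eqref{eq:moves} from $y$, $\hat p$ and $s$
\State Let $\Delta(u,\tau)=\Phi(Y(u,\tau))-\Phi(y)$
\State Find $(u,\tau)$ with $C(\Delta)=c$ and $D(\Delta)=d$
\State Apply $\Delta(u,\tau)$ and set $y\gets Y(u,\tau)$
\State Update $(\hat p,s)$ as in Appendix~\ref{app:moves}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{prop}[Exact tracking]\label{prop:track}
Let $2\kappa w\le1$ and let $\Phi$ be admissible. Suppose that all $(y,\hat p,s)$ satisfying \eqref{eq:stag} have the following properties:
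\begin{enumerate}
\item[(P)] $\av{\phi(\Phi(Y(u,2))-\Phi(y))}\ge1-r$ for all $u\in[0,1]$.
\item[(E)] If $\av{\Phi(y)}\in[\beta_-,1-\beta_+]$, then $\Phi(y)\in[0,1]^N$.
\end{enumerate}
If $x(0)=\Phi(y)$ for a staggered $y$, then the RSC realizes $\Mod(r,\beta_-,\beta_+)$ from $x(0)$.
\end{prop}
\begin{proof}Given in Appendix~\ref{app:track}.\end{proof}

\subsection{Halving the Buffer}

\begin{theorem}[Half buffer]\label{thm:half}
If $r\ge(2\kappa+1)w$, then the RSC realizes $\Mod(r,\eps/2,\eps/2)$ from every staggered initial state with $m_0\in[\eps/2,1-\eps/2]$.
\end{theorem}
\begin{proof}Given in Appendix~\ref{app:track}.\end{proof}

For $\alpha_\mathrm{c}=\alpha_\mathrm{d}$ and $\eta_\mathrm{c}=\eta_\mathrm{d}=0.95$, the required reserve is $5.22w$. The extra reserve vanishes with the element size, while the recovered fraction $\eps$ of the capacity does not.

\subsection{General Initial States}
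A fleet that is not staggered can use its reserve to spread its phases on the way to an energy limit. How far it gets depends on the reserve times the distance to that limit. Let $m_-=m_0$ and $m_+=1-m_0$, and define the mean phase functions
\[
F_-(\theta)=\av{\ph(x(0)+\theta)},\quad F_+(\theta)=\av{\ph(1-x(0)+\theta)}.
\]
An overline denotes the average over $\theta\in[0,\eps)$, so $\overline{F_\pm}=\eps/2$. For $S\ge0$, let
\begin{equation}\label{eq:B}
B_\pm(S)=\min\bigl\{\beta:\ \overline{\min\{\beta,F_\pm+S\}}\ge\eps/2\bigr\}.
\end{equation}
These functions are nonincreasing, take values in $[\eps/2,\eps]$, and equal $\eps/2$ for $S\ge\eps/2$.

Let $h$ be the largest real number of which $a$ and $b$ are both integer multiples, with $h=0$ if $a/b$ is irrational. The points $0,a,\ldots,(n-1)a$ cut the circle $\mathbb R/\eps\mathbb Z$ into arcs. Let $G_n$ be the length of the longest arc. Then $G_n\to h$ as $n\to\infty$.

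\begin{theorem}[Buffer for a given initial state]\label{thm:general}
\leavevmode
\begin{enumerate}
\item[(i)] Let $x(0)$ have spread at most $\eps$, and let $r\ge r_0$. The RSC realizes $\Mod(r,\beta_-,\beta_+)$ from $x(0)$ if, for both signs,
\begin{equation}\label{eq:suff}
\beta_\pm\ge B_\pm\bigl((r-r_0)(m_\pm-2\eps)^+\bigr)+3\eps w .
\end{equation}
\item[(ii)] Let $x(0)$ be arbitrary. If $\Mod(r,\beta_-,\beta_+)$ is realizable from $x(0)$, then for both signs and all $n\ge1$,
\begin{equation}\label{eq:nec}
\beta_\pm\ge B_\pm\Bigl(\frac{rm_\pm}{1-r}\Bigr)-G_n-2\eps\sqrt{(M+n)r}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}Given in Appendix~\ref{app:general}.\end{proof}

\begin{corollary}[Transition from $\eps$ to $\eps/2$]\label{cor}
Fix $a/b$, and let $Mr\to0$ and $w/r\to0$. Then buffers $B_\pm(rm_\pm)+o(\eps)$ are sufficient, and buffers $B_\pm(rm_\pm)-h-o(\eps)$ are necessary. The error terms are uniform over $\eps$, fleets, and initial states with spread at most $\eps$. For a balanced initial state,
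\begin{equation}\label{eq:law}
B_\pm(S)=\eps-\sqrt{2\eps S}+S,\qquad0\le S\le\eps/2 .
\end{equation}
\end{corollary}
\begin{proof}Given in Appendix~\ref{app:cor}.\end{proof}

The two bounds agree when $a/b$ is irrational. For symmetric ratings and 95\% efficiencies, $a/b=361/400$ and they differ by $h=\eps/761$.

\subsection{The Largest Usable Energy Range}
Suppose now that the initial state can be chosen. The \emph{usable range} of a model is $1-\beta_--\beta_+$, which is $1-2\eps$ in~\cite{hom,het}. Define
\begin{equation}
U=\begin{cases}1-\eps,&h=0,\\ h\lfloor1/h\rfloor-(a+b-h),&h>0.\end{cases}
\end{equation}
For $h=0$, Theorem~\ref{thm:half} attains the range $U$.

\begin{theorem}[Limiting usable range]\label{thm:range}
\leavevmode
\begin{enumerate}
\item[(i)] Let $h>0$ and $r\ge(9\kappa+1)w$, and put
\[
\beta_-=\tfrac12(\eps-h)+3\eps w,\quad\beta_+=\beta_-+1-h\lfloor1/h\rfloor .
\]
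The usable range is then $U-6\eps w$. Every $m_0\in[\beta_-,1-\beta_+]$ is the mean of a state with spread at most $\eps$ from which the RSC realizes $\Mod(r,\beta_-,\beta_+)$.
\item[(ii)] Let $h\ge0$. For each $U'>U$ there is $r_1>0$, depending only on $a$, $b$, $M$ and $U'$, with the following property. No model with $r\le r_1$ and usable range at least $U'$ is realizable, for any fleet and any initial state. If $\eta_\mathrm{c}\eta_\mathrm{d}<1$, no such model is net realizable either.
\end{enumerate}
\end{theorem}
\begin{proof}Given in Appendix~\ref{app:range}.\end{proof}

\begin{remark}[Practical considerations]
An operator can create a common divisor by derating. If the power limits are lowered until $a=b$ and $1/a$ is an integer, both buffers in part (i) equal $\eps/4+3\eps w$. This meets the single-step bound \eqref{eq:floor} as $r$ and $w$ tend to zero.
\end{remark}

\section{Numerical Illustration}\label{sec:num}

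The two-hour unit-commitment instance of~\cite{het} can be solved by hand. The fleet has capacity 53.25~MWh, initial energy 20~MWh, $\alpha_\mathrm{c}=\alpha_\mathrm{d}=0.5\,\mathrm{h}^{-1}$ and 95\% efficiencies. We take $\delta t=10$~min and $N=1000$, for which the $\pm20\%$ variation in sizes gives $w\le0.0015$.

To keep the expensive generator off, the fleet must absorb $P\ge5$~MW in the first hour and deliver at least 20~MW in the second. With a lower buffer of $E_\mathrm{b}$~MWh, the optimum has
\[
P=\max\{5,\ (E_\mathrm{b}+20/0.95-20)/0.95\}
\]
and costs $145+P+0.1P^2$. The composite power limit and the upper buffer are inactive in every row of Table~\ref{tab}.

\begin{table}[h]
\caption{Unit commitment with 10-minute control and $w=0.0015$}\label{tab}
\centering
\begin{tabular}{lrrr}
\toprule
\textbf{Model}&$r$ (\%)&$E_\mathrm{b}$ (MWh)&\textbf{Cost (\$)}\\\midrule
RCB model~\cite{het}&0.15&8.89&166.4\\
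Theorem~\ref{thm:half}&0.79&4.44&154.1\\
Theorem~\ref{thm:range}(i), $a=b=1/13$&2.85&2.08&152.5\\
\bottomrule
\end{tabular}
\end{table}

The first row reproduces the cost reported in~\cite{het}. The second equals the cost reported there for 5-minute control. The third equals the mixed-integer optimum, which the experiments in~\cite{het} reach with 1-minute control. It derates charging by 2.8\% and discharging by 12.3\%. The last two rows assume the initial states that their theorems require.

\section{Conclusion}\label{sec:concl}

For fleets of many small elements with common durations and efficiencies, the energy buffer of a linear composite model is governed by the element SOEs modulo $a+b$. At small reserves, balanced fleets can require the full published buffer, while staggered fleets need at most half of it. A further reduction in that limit is possible only for commensurable steps. We have not determined the best buffer at a fixed reserve that is not small. It also remains open whether the buffer can be halved at the exact reserve $r=w$ of~\cite{het}.

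\section{AI Usage Disclosure}
This manuscript, including its proofs, was written by an AI system. The proofs have not been formally verified. Table~\ref{tab} was computed from the displayed formulas and not by simulation.

\appendix
We repeatedly use that, for $t\ge0$ and all real $z$,
\begin{equation}\label{eq:sub}
\ph(t)\le t,\qquad\ph(z+t)\le\ph(z)+t .
\end{equation}
Also, if $v\in[0,1]$ lies in the piece of element $i$ in a stack $\hat p$, then
\begin{equation}\label{eq:slot}
\bigl|\eps'\hat p_i-\eps(v-\tfrac12)\bigr|\le\tfrac12\eps'w+\tfrac12(\eps-\eps')=\tfrac32\gamma .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:phase}}\label{app:phase}
\begin{proof}
An increment $t\in[0,a]$ equals $a-a(1-\phi(t))$. An increment $t\in[-b,0]$ equals $a-\eps+b(1-\phi(t))$. Under a saturated command, $\av{1-\phi(\Delta)}=r$. Summing over $j$ steps gives
\[
x_i(T+j)\equiv x_i(T)+ja+\xi_i\pmod\eps
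\]
with $\av{|\xi|}\le\eps Jr=\zeta^2/\eps$. We claim that, for each $i$,
\[
\ph(x_i(T)+ja+g)\le x_i(T+j)+g+\eps|\xi_i|/\zeta .
\]
If $|\xi_i|\ge\zeta$ or $\zeta\ge\eps$, the right side is at least $\eps$. Otherwise $x_i(T+j)+g-\xi_i$ is nonnegative, its phase is the left side, and the claim follows from \eqref{eq:sub} and $\eps/\zeta>1$. Averaging over $i$ gives \eqref{eq:phase}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tight}}\label{app:tight}
\begin{proof}
Take a balanced state with $m_0\in[\eps,2\eps)\subset[\eps,1-\eps]$. We have
\[
0\le(m_0-\beta_-)/J\le\eps/(2\kappa)\le(1-r)b .
\]
A constant saturated command therefore brings the mean to $\beta_-$ in exactly $J$ steps, and this dispatch is in the model. Proposition~\ref{prop:phase} with $T=0$, $j=J$ and $g=\zeta$ gives
\[
\ph(m_0+Ja+\zeta)\le\beta_-+2\zeta .
\]
As $m_0$ ranges over $[\eps,2\eps)$, the left side takes every value in $[0,\eps)$. Hence $\beta_-\ge\eps-2\zeta$. Reflection gives the bound on $\beta_+$.
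\end{proof}

\subsection{Proof of Proposition~\ref{prop:moves}}\label{app:moves}
\begin{proof}
\emph{Merging two pieces.} Suppose that an element owns two pieces, the lower of length $\lambda$ and the upper of length $\lambda'$. Let $I=[-\lambda,w-\lambda]$, which contains $-\lambda$, $0$ and $\lambda'$. Remove both pieces and insert one piece of length $\lambda+\lambda'$ somewhere in the sequence of pieces that lay between them. Each of those pieces moves by $-\lambda$ or $\lambda'$, and the pieces outside stay fixed.

The joint centroid of the two merged pieces moves by a nonpositive amount for the lowest insertion and by a nonnegative amount for the highest. Consecutive insertions change this amount by at most $w$. Since $I$ has length $w$ and contains $0$, some insertion puts it in $I$. For that insertion, the centroid of every element moves by an average of numbers in $I$, and hence by a number in $I$.

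\emph{The moves are staggered.} The arrangement $p^{u,\mu}$ is made with two cuts, so it has at most $N+2$ pieces. At most two merges turn it into a stack, with all centroid displacements in one interval of length $2w$. Absorbing the midpoint of this interval into the level gives the second inequality in \eqref{eq:stag} for $\tau\ge1$. The first holds because $\av{p^{u,\mu}}=0$ and $|p_i^{u,\mu}|\le1/2$. For $\tau\le1$, both inequalities follow by convexity, with the same stack and the level $(1-\tau)s+\tau s_u$.

\emph{Increments.} The centroids $p^{u,\mu}$ are continuous in $(u,\mu)$ and $p^{u,0}=\hat p$, so $Y$ is continuous. Let $\hat y=s+\eps'\hat p$. The exchange moves each point of $[0,1]$ by $\mu(1-u)$, $-\mu u$ or $0$. Thus $p_i^{u,\mu}-\hat p_i\in[-u,1-u]$, and for $\tau\ge1$,
\begin{equation}\label{eq:incr}
-(b-\gamma)\le Y_i-\hat y_i\le\eps'-(b-\gamma)=a-\gamma .
\end{equation}
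Since $|\hat y_i-y_i|\le\gamma$, we get $Y_i-y_i\in[-b,a]$. For $\tau\le1$, the increment is $\tau$ times the increment at $\tau=1$. This proves (i).

For $u=0$ and $u=1$, the exchange is the identity. The increment is then $\min\{\tau,1\}$ times $\hat y-y-(b-\gamma)$ and $\hat y-y+(a-\gamma)$, respectively. Since
\begin{equation}\label{eq:small}
2\gamma\le2\kappa w\min\{a,b\}\le\min\{a,b\},
\end{equation}
part (ii) follows.

At $\tau=2$, at most one piece has $u$ in its interior. Elements below $u$ attain the upper bound in \eqref{eq:incr}, and elements above $u$ attain the lower bound. This gives the first claim of (iii). By \eqref{eq:small}, each of these elements has $\phi\ge1-2\kappa w$. Hence $\av\phi\ge(1-w)(1-2\kappa w)\ge1-r_0$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:track} and Theorem~\ref{thm:half}}\label{app:track}
We use the Poincar\'e--Miranda theorem~\cite{kulpa}. Let $g_1,g_2$ be continuous on a rectangle. If $g_1\le0$ on the left side, $g_1\ge0$ on the right side, $g_2\le0$ on the bottom and $g_2\ge0$ on the top, then $g_1$ and $g_2$ have a common zero.

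\begin{proof}[Proof of Proposition~\ref{prop:track}]
Let $y$ be staggered and let $(c,d)$ be a command of the model. By Proposition~\ref{prop:moves}(i), monotonicity and \eqref{eq:adm}, the increment $\Delta(u,\tau)=\Phi(Y(u,\tau))-\Phi(y)$ lies in $[-b,a]^N$. Evaluate $C$ and $D$ at this increment and set
\[
g_1=dC-cD,\qquad g_2=C+D-c-d .
\]
Proposition~\ref{prop:moves}(ii) gives $C=0$ at $u=0$, $D=0$ at $u=1$, and $C=D=0$ at $\tau=0$. Condition (P) gives $g_2\ge0$ at $\tau=2$. So there is a common zero. At this zero, $(C,D)=(c,d)$: for $c+d>0$ the two linear equations have no other solution, and for $c+d=0$ it follows from $C,D\ge0$.

The new internal state is staggered, so the algorithm can continue, and \eqref{eq:match} holds at every step. Since $\av\Delta=aC-bD$, the mean $\av{x(l)}$ interpolates the values $m[k]$ linearly. It therefore stays in $[\beta_-,1-\beta_+]$, and (E) gives the energy limits.
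\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
Let $\Phi$ be the identity. We have $2\kappa w\le r<1$. Proposition~\ref{prop:moves}(iii) gives (P), and the first inequality in \eqref{eq:stag} gives (E).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}
Write $F=F_-$, $B=B_-$ and $H(\lambda)=\overline{(F-\lambda)^+}$. Then
\[
\overline{\min\{\beta,F+S\}}=\eps/2+S-H(\beta-S).
\]
Hence $B(S)=S+\lambda(S)$, where $\lambda(S)$ is the least $\lambda$ with $H(\lambda)\le S$. Since $H$ is continuous and $\overline F=\eps/2$, the value $\lambda=\lambda(S)$ satisfies
\begin{equation}\label{eq:level}
\overline{(F-\lambda)^+}=S,\qquad\overline{(\lambda-F)^+}=B(S)-\eps/2 .
\end{equation}

\begin{proof}[Proof of (i)]
\emph{Step 1: a sorted form of $F$.} Write $x_i=x_i(0)$ and number the elements so that $x_1\le\cdots\le x_N\le x_{N+1}:=x_1+\eps$. Let $W_i=w_1+\cdots+w_i$, with $W_0=0$, and define
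\[
f(v)=m_0+\eps v-x_i\quad\text{for }W_{i-1}<v<W_i .
\]
We show that $f$ on $[0,1]$ has the same distribution as $F$ on a period. For $x_i<\theta<x_{i+1}$, we have $F(-\theta)=m_0+\eps W_i-\theta$. Let $\psi$ be continuous, and let $\Psi$ be an antiderivative of $t\mapsto\psi(m_0+t)$. Then
\begin{align*}
\eps\,\overline{\psi(F)}&=\sum_{i=1}^N\bigl[\Psi(\eps W_i-x_i)-\Psi(\eps W_i-x_{i+1})\bigr],\\
\eps\!\int_0^1\!\psi(f)&=\sum_{i=1}^N\bigl[\Psi(\eps W_i-x_i)-\Psi(\eps W_{i-1}-x_i)\bigr].
\end{align*}
The sums agree because $\eps W_N-x_{N+1}=\eps W_0-x_1$. In particular, $f\le\eps$ almost everywhere.

\emph{Step 2: the output map.} Let $\hat p$ be the stack in this order. Start the controller at $y(0)=\eps'\hat p$, and put $z=x(0)-y(0)$. Let
\[
S=(r-r_0)(m_0-2\eps)^+,\quad t_0=m_0+\tfrac\eps2-\lambda-\tfrac32\gamma,
\]
where $\lambda=\lambda(S)\le\eps$. By \eqref{eq:slot}, for $v$ in the piece of $i$,
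\begin{equation}\label{eq:z}
\lambda-f(v)\le z_i-t_0\le\lambda-f(v)+3\gamma .
\end{equation}
Step 1 and \eqref{eq:level} now give
\begin{equation}\label{eq:budget}
\av{(t_0-z)^+}\le S,\quad\av{(z-t_0)^+}\le B(S)-\tfrac\eps2+3\gamma .
\end{equation}
Since $\gamma\le\eps/3$, we have $t_0\ge m_0-\eps$. By \eqref{eq:z} and $f\le\eps$, also $z_i\ge m_0-\eps$.

If $S=0$, then all $z_i\ge t_0$, and we set $\rho_i=0$. If $S>0$, then $m_0>2\eps$, so $t_0>\eps$ and $z_i>\eps$. In this case we set $\rho_i=(t_0-z_i)^+/(t_0-\eps)$. In both cases $0\le\rho_i\le1$, and $\av\rho\le r-r_0$ by \eqref{eq:budget}.

The reflected problem has the reversed stack, with $1-z$ in place of $z$. Applying the same construction to it gives numbers $\rho_i'$ with the same two properties. Define
\begin{equation}
\Phi_i(t)=z_i+t+\rho_i(-t-\eps)^+-\rho_i'(t-\eps)^+ .
\end{equation}
Each $\Phi_i$ is nondecreasing and 1-Lipschitz, so $\Phi$ is admissible. Since $|y_i(0)|\le\eps/2$, we have $\Phi(y(0))=x(0)$. Since $-t_0\le\eps$, we have $\Phi_i(-t_0)=(z_i-t_0)^+$.

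\emph{Step 3: condition (P).} For a staggered $y$, every $y_i$ is within $\eps/2$ of $s$, and every $Y_i(u,2)$ is within $\eps/2$ of $s_u$. As $|s_u-s|\le\eps$, all these numbers lie in one interval of length $2\eps$. This interval meets at most one of $(-\infty,-\eps)$ and $(\eps,\infty)$.

Therefore $\Phi_i$ multiplies the increment $Y_i-y_i$ by a factor in $[1-\rho_i,1]$ for all $i$, or by a factor in $[1-\rho_i',1]$ for all $i$. Since $\phi\le1$, this lowers $\av\phi$ by at most $r-r_0$. Proposition~\ref{prop:moves}(iii) then gives (P).

\emph{Step 4: condition (E).} Suppose that $y$ is staggered and $\Phi_j(y_j)<0$ for some $j$. Then $y_{\min}:=\min_iy_i<-t_0$. For every $i$,
\[
\Phi_i(y_i)\le\Phi_i(y_{\min})+y_i-y_{\min}\le\Phi_i(-t_0)+y_i-y_{\min}.
\]
Averaging and using \eqref{eq:stag}, \eqref{eq:budget} and $\gamma<\eps w$, we obtain $\av{\Phi(y)}\le B(S)+3\gamma<\beta_-$. By reflection, $\Phi_j(y_j)>1$ implies $\av{\Phi(y)}>1-\beta_+$. So (E) holds, and Proposition~\ref{prop:track} applies.
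\end{proof}

\begin{proof}[Proof of (ii)]
Consider the following dispatch of the model. First issue $(0,1-r)$ for as many whole scheduling intervals as the lower buffer permits, say for $T$ control steps. Then reach $\beta_-$ in one interval with a saturated command. Finally, hold the mean at $\beta_-$ with a saturated command for at least $n$ steps. Take any realization and put
\[
F_T(\theta)=\av{\ph(x(T)+\theta)},\qquad\zeta=\eps\sqrt{(M+n)r}.
\]

Every $\theta$ is congruent modulo $\eps$ to $ja+g$ for some $M\le j<M+n$ and $g\in[\zeta,\zeta+G_n]$. For these $j$, $\av{x(T+j)}=\beta_-$. Proposition~\ref{prop:phase} therefore gives
\[
F_T(\theta)\le\beta':=\beta_-+G_n+2\zeta\quad\text{for all }\theta .
\]

On the other hand, $x(T)=x(0)-bT+\nu$, where $\nu\ge0$ and $\av\nu=rbT$. Since $(1-r)bT\le m_0$, we have $\av\nu\le S':=rm_0/(1-r)$. By \eqref{eq:sub}, $F_T(\theta)\le F(\theta-bT)+S'$. Combining the two bounds,
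\[
\eps/2=\overline{F_T}\le\overline{\min\{\beta',F+S'\}} .
\]
Thus $\beta'\ge B(S')$ by \eqref{eq:B}. Reflection gives the bound on $\beta_+$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}
\begin{proof}
We first show that, for $0\le S\le S'\le\eps/2$,
\begin{equation}\label{eq:holder}
0\le B(S)-B(S')\le\sqrt{2\eps(S'-S)} .
\end{equation}
Let $\lambda_0=\sup F\le\eps$. By \eqref{eq:sub}, $F(\theta-t)\ge F(\theta)-t$ for $t\ge0$. Letting $F(\theta)$ approach $\lambda_0$ gives $H(\lambda_0-g)\ge g^2/(2\eps)$ for $0\le g\le\eps$.

Take $g=\lambda(S)-\lambda(S')$, and note that $0\le\lambda(S')\le\lambda(S)\le\lambda_0$. Since $H$ is convex and $H(\lambda_0)=0$,
\[
S'-S=H(\lambda(S)-g)-H(\lambda(S))\ge H(\lambda_0-g)\ge\frac{g^2}{2\eps}.
\]
As $B(S)-B(S')\le g$, this proves \eqref{eq:holder}.

Put $\sigma=rm_0/\eps$. After division by $\eps$, the arguments of $B$ in \eqref{eq:suff} and \eqref{eq:nec} lie between $(1-r_0/r)\sigma-2r$ and $\sigma/(1-r)$. Truncating them at $1/2$ does not change $B$. The truncated values differ from $\min\{\sigma,1/2\}$ by $o(1)$, uniformly in $\sigma$. By \eqref{eq:holder}, both values of $B$ equal $B(rm_0)+o(\eps)$.

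Choose $n=\lceil r^{-1/2}\rceil$. Then $(M+n)r\to0$. Also $G_n=h+o(\eps)$, because $G_n/\eps$ and $h/\eps$ depend only on $a/b$ and $n$. Together with $w\to0$ and reflection, this proves the asymptotic claims.

For a balanced state, $F$ is uniformly distributed on $[0,\eps)$. Then $H(\lambda)=(\eps-\lambda)^2/(2\eps)$ on $[0,\eps]$, which gives \eqref{eq:law}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:range}}\label{app:range}
\begin{proof}[Proof of (i)]
All elements use the same output map, a continuous version of rounding to $h\mathbb Z$. Let $t_1=(h-\gamma)^+/2$. Let $\Phi$ vanish on $[0,t_1]$ and rise linearly to $\Phi(h/2)=h/2$. Extend it by $\Phi(-t)=-\Phi(t)$ and $\Phi(t+h)=\Phi(t)+h$. It is admissible because $a,b\in h\mathbb Z$.

The function $\Phi(t)-t$ is odd and $h$-periodic, and $\eps\in h\mathbb Z$. Hence $\int_0^1\Phi(t+\eps(v-\frac12))\,dv=t$ for all $t$. For a staggered $y$, \eqref{eq:stag} and \eqref{eq:slot} give $|y_i-s-\eps(v-\frac12)|\le\frac52\gamma$ on the piece of $i$. By monotonicity,
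\begin{equation}\label{eq:round}
|\av{\Phi(y+t)}-s-t|\le\tfrac52\gamma\quad\text{for all }t .
\end{equation}

Let $q_i=\Phi(y_i+2\gamma)-\Phi(y_i-2\gamma)$. Then $\av q\le9\gamma$ by \eqref{eq:round}. By Proposition~\ref{prop:moves}(iii), at $\tau=2$ all elements but at most one have an actual increment of at least $a-q_i$ or at most $-b+q_i$. Thus
\[
\av\phi\ge1-w-9\gamma/\min\{a,b\}\ge1-(9\kappa+1)w,
\]
which gives (P).

If $\av{\Phi(y)}\ge\beta_-$, then \eqref{eq:round} gives $s\ge(\eps-h+\gamma)/2$. Hence $y_i\ge s-\eps/2\ge-t_1$ and $\Phi(y_i)\ge0$. In the same way, $\av{\Phi(y)}\le1-\beta_+=h\lfloor1/h\rfloor-\beta_-$ implies $\Phi(y_i)\le h\lfloor1/h\rfloor\le1$. This gives (E).

Finally, take any stack and choose $s$, by continuity, so that $x(0)=\Phi(s+\eps'\hat p)$ has mean $m_0$. Its spread is at most $\eps$ because $\Phi(t+\eps)=\Phi(t)+\eps$. Proposition~\ref{prop:track} applies.
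\end{proof}

\begin{proof}[Proof of (ii)]
Let $r\le1/2$ and $R=1-\beta_--\beta_+$. Let $n\ge2/\min\{a,b\}$ be a multiple of $M$, and also of $\eps/h$ if $h>0$. A \emph{cycle} has four parts of $n$ steps each: hold at $\beta_-$, rise to $1-\beta_+$, hold there, and return. Our dispatch moves to $\beta_-$ in $n$ steps and then runs $K$ cycles. By the choice of $n$, all its commands can be taken saturated. Suppose that it has a realization, or a net realization with $\eta_\mathrm{c}\eta_\mathrm{d}<1$.

\emph{Step 1: a cycle with little unused power.} Let $\omega(l)=1-C-D\ge0$. Let $e(l)$ be $\av{x(l)}$ minus the linearly interpolated model state, so that $e(0)=0$ and $e(l)\le1$. In a realization, $\omega=r$ and $e=0$. In a net realization, $\alpha_\mathrm{c}(C-c)=\alpha_\mathrm{d}(D-d)$, which gives
\[
e(l+1)-e(l)=\chi\,(\omega(l)-r),\quad\chi=\frac{b\alpha_\mathrm{c}-a\alpha_\mathrm{d}}{\alpha_\mathrm{c}+\alpha_\mathrm{d}} .
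\]
Here $0<\chi<1$ because $\eta_\mathrm{c}\eta_\mathrm{d}<1$ and $b<1$. Summing over the dispatch gives $\sum_l\omega(l)\le1/\chi+(4K+1)nr$.

In either case, for large $K$ some cycle has $\sum\omega\le5nr$. Any two values of $e$ within that cycle differ by at most $5nr$.

\emph{Step 2: reduction to one element.} For a single-element trajectory over one cycle, let $A$ be its average SOE at the $n$ instants that start the steps of the upper hold, minus the same average for the lower hold. Then $|A|\le1$. In the cycle from Step 1, $\av A\ge R-5nr$.

Let $V_n(\nu)$ be the maximum of $A$ over trajectories of $4n$ steps that satisfy \eqref{eq:element} and $\sum_l(1-\phi(\Delta(l)))\le\nu$. These sets of trajectories are compact and nested, and they are nonempty because $\eps\le1$. Hence $V_n(\nu)\to V_n(0)$ as $\nu\downarrow0$. By Markov's inequality, the elements for which this sum exceeds $\sqrt r$ have total weight at most $5n\sqrt r$. Therefore
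\begin{equation}\label{eq:R}
R\le V_n(\sqrt r)+10n\sqrt r+5nr .
\end{equation}

\emph{Step 3: full-power trajectories.} For $\nu=0$, every increment is congruent to $a$ modulo $\eps$.

Let $h>0$. The trajectory stays in one coset of $h\mathbb Z$. The lowest and highest points of this coset in $[0,1]$ are at most $h\lfloor1/h\rfloor$ apart. Since $a/h$ and $\eps/h$ are coprime, any $\eps/h$ consecutive states are distinct. Their average is thus at least $(\eps-h)/2$ away from each of the two extreme points. Hence $V_n(0)\le U$.

Let $h=0$. Since $a/\eps$ is irrational, Weyl's equidistribution theorem~\cite{kuipers} gives $n^{-1}\sum_{j<n}\ph(\theta\pm ja)\to\eps/2$ uniformly in $\theta$. We use $x\ge\ph(x)$ in the lower hold and $1-x\ge\ph(1-x)$ in the upper hold. This gives $\limsup_nV_n(0)\le1-\eps=U$.

In both cases we can fix $n$ with $V_n(0)<U'$. For all sufficiently small $r$, \eqref{eq:R} then gives $R<U'$. The threshold depends only on $a$, $b$, $M$ and $U'$.
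\end{proof}

\end{document}
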